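Claude

*Autonomous unpublished manuscript*

*Research Note*

# Counting Models of Easy Random Formulas Helps Solve Worst-Case Problems

## Abstract

Let each literal on $n$ variables occur in each of $m$ clauses independently with probability $p$. Birnbaum and Lozinskii showed that a variant of the Davis-Putnam procedure counts the models of such a formula in average time $O(m^dn)$, with $d$ of order $1/p$. We ask whether the growth of $d$ is a defect of that procedure or a property of the problem. By reducing worst-case problems to exact counting on this distribution, we obtain three conditional lower bounds for arbitrary algorithms. (a) No degree independent of $p$ is possible, unless $r$-Clique has randomized polynomial algorithms of degree independent of $r$. (b) Under the randomized Satisfiability Hypothesis, no algorithm has average time $2^{\mathrm{poly}(1/p)}(mn)^{O(p^{-1+\epsilon})}$ for all $p$. (c) If $r$-Clique on $N$ vertices needs randomized time $N^{\Omega(r)}$, then for every small fixed $p$, degree $\Omega(p^{-1/2}/\log(1/p))$ is needed even to count correctly on one percent of the formulas. All three bounds hold on formulas satisfied by almost every assignment.

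## 1. Introduction

Let $\mu(F)$ denote the number of models of a CNF formula $F$. Computing $\mu(F)$ is a basic task of probabilistic reasoning (Roth, 1996), and it is #P-complete (Valiant, 1979). It is therefore natural to ask how hard it is on random formulas.

A classical setting is the *constant-density* distribution $\mathcal F(m,n,p)$ (Goldberg et al., 1982). A formula is a list of $m$ clauses on $n$ variables, and each of the $2n$ literals belongs to each clause independently with probability $p$. Tautologies and repeated clauses are allowed. Franco and Paull (1983) observed that such formulas tend to have so many models that guessing finds one. Since then the distribution has been the standard example of an easy one.

Iwama (1989) and Lozinskii (1992) counted models by inclusion-exclusion. When $p^2n\ge\ln m$, Iwama's average running time is a polynomial whose degree does not depend on $p$.

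Birnbaum and Lozinskii (1999) gave a counting version of the Davis-Putnam procedure, CDP, whose analysis needs no relation between $m$ and $n$. They bounded its average running time by $O(m^dn)$, where $d=\lceil -1/\log_2(1-p)\rceil\approx(\ln 2)/p$. They also argued that the objection of Franco and Paull does not affect counting, since one lucky guess does not give the count. This leaves open whether some other feature of these formulas makes counting easy. *Must the degree grow as $p$ decreases, whatever algorithm is used?* We know of no earlier lower bound for arbitrary counting algorithms on this distribution.

The closest results concern other counting problems. Following the work of Lipton (1991) on the permanent, worst-case problems were reduced to counting cliques and other fixed subgraphs in random graphs (Boix-Adserà et al., 2019; Dalirrooyfard et al., 2020). Dalirrooyfard et al. (2025) did the same for parity versions of $k$-Orthogonal Vectors and $k$-SUM, on specially constructed distributions. These reductions recover a worst-case count by exploiting a polynomial of low degree. We borrow from them the use of an alternating sum over correlated random instances. However, we do not recover a count. We only arrange that the sum vanishes when a given worst-case instance has no solution, and is often nonzero when it has one.

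The Exponential Time Hypothesis has recently been refuted (see Gaspers, 2026), so we use the following assumptions. Each refers to randomized algorithms with bounded error.

- **H1.** There is no constant $D'$ such that, for every $r$, $r$-Clique on $N$ vertices can be decided in time $O(N^{D'})$. This is a form of FPT $\ne$ W[1] (Downey & Fellows, 1995).
- **H2.** For no $\epsilon>0$ can satisfiability of CNF formulas of length $L$ be decided in time $O(2^{L^{1-\epsilon}})$. This is the randomized Satisfiability Hypothesis (Stearns & Hunt, 1990; MIT Hardness Group, 2026).
- **H3.** There is $\beta>0$ such that, for all large $r$, $r$-Clique cannot be decided in time $O(N^{\beta r})$.

Under H1, the degree of the average running time cannot be bounded independently of $p$ (Theorem 4). Under H2, the degree $\Theta(1/p)$ of CDP cannot be lowered to $O(p^{-1+\epsilon})$, even at the price of a factor $2^{\mathrm{poly}(1/p)}$ (Theorem 2). Under H3, for small fixed $p$, degree $\Omega(p^{-1/2}/\log(1/p))$ is needed to be right on any constant fraction of the formulas (Corollary 1).

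Section 2 describes the basic reduction, and Section 3 applies it to average running time. Section 4 gives two refinements.

## 2. Solving Constraints by Counting Models

Throughout, $p\in(0,1/2]$ is rational and $q=1-p$, so that $p\le\ln(1/q)\le2p$. Time is measured on a random-access machine that can toss a coin of bias $p$. We write $|z|$ for the number of ones in a bit vector $z$, and identify formulas with their $0/1$ truth values.

A given assignment falsifies a random clause with probability $q^n$. So the expected fraction of assignments that are not models is at most $mq^n$.

### 2.1 Systems of Constraints

A *$(k,b)$-system* consists of $k$ constraints on Boolean variables, where $k\ge2$ is even and $b\ge1$. The $i$-th constraint has a set $S_i$ of at most $b$ variables and a table $R_i\subseteq\{0,1\}^{S_i}$. A *solution* is an assignment to $\bigcup_iS_i$ whose restriction to each $S_i$ lies in $R_i$.

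We call $(m,n,p)$ *admissible* for $(k,b)$ if $m$ exceeds a sufficiently large absolute constant and

$$mq^n\le\frac1{10},\qquad p^{-(b+1)}\le m^{1/60},\qquad kp^2n\le\frac{\ln m}{60}.\tag{1}$$

The first and third conditions exclude two easy ranges. If $mq^n\ge n$, the answer $0$ is right with probability at least $1-(2/e)^n$. If $p^2n\ge\ln m$, Iwama's algorithm applies. For large $m$, both conditions are met when

$$n=\lceil 2(\ln m)/p\rceil,\qquad k\le 1/(200p),\tag{2}$$

and then $mq^n\le1/m$.

The first condition gives $\ln m\le2pn$. With the other two, this implies

$$b\le pn,\qquad k\le\frac1{30p}\le m^{1/60}.\tag{3}$$

In particular $kb<n$. We may thus regard the variables of the system as some of the $n$ variables, and reserve one more variable $t$.

### 2.2 The Test

Let $F=(C_1,\dots,C_m)$. Fix disjoint *groups* of positions $J_1,\dots,J_k$, each of size $g=\lfloor m/k\rfloor$. A clause $C_j$ with $j\in J_i$ is *marked* if

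- it contains exactly one literal of each variable of $S_i\cup\{t\}$, and
- the assignment to $S_i$ that falsifies its literals on $S_i$, called its *pattern*, belongs to $R_i$.

A *sign vector* is a tuple $\xi=(\xi_1,\dots,\xi_k)$ with $\xi_i\in\{0,1\}^{J_i}$. We obtain $F[\xi]$ by replacing the literal of $t$ in each marked clause $C_j$, $j\in J_i$, by the one that is false when $t=\xi_{ij}$.

Marking does not depend on the sign of $t$, and both signs are equally likely. Hence, if $F$ is drawn from $\mathcal F(m,n,p)$ and $\xi$ is uniform and independent of $F$, then *$F[\xi]$ has exactly the distribution $\mathcal F(m,n,p)$, whatever the system is.*

For sign vectors $\xi^0,\xi^1$ and $z\in\{0,1\}^k$, put $\xi^z=(\xi_1^{z_1},\dots,\xi_k^{z_k})$ and

$$\Delta(\xi^0,\xi^1)=\sum_{z\in\{0,1\}^k}(-1)^{|z|}\mu(F[\xi^z]).$$

function TEST ($R_1,\dots,R_k$: system; $m,n,p$: admissible parameters);

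1. draw $F$ from $\mathcal F(m,n,p)$ and mark its clauses;
2. draw independent uniform sign vectors $\xi^0,\xi^1$;
3. count the models of each of the $2^k$ formulas $F[\xi^z]$;
4. if $\Delta(\xi^0,\xi^1)\ne0$ then return *true*, else return *false*.

### 2.3 Properties of the Test

Let $B$ be the conjunction of all unmarked clauses. Let $G_i[\xi_i]$ be the conjunction of the marked clauses of group $i$ in $F[\xi]$. Summing over all assignments $\alpha$, we have

$$\Delta(\xi^0,\xi^1)=\sum_\alpha B(\alpha)\prod_{i=1}^k\Big(G_i[\xi_i^0](\alpha)-G_i[\xi_i^1](\alpha)\Big).\tag{4}$$

It follows that, for any sign vectors $\omega^0,\omega^1,\xi$,

$$\sum_z(-1)^{|z|}\Delta(\omega^z,\xi)=\Delta(\omega^0,\omega^1).\tag{5}$$

An assignment that differs on $S_i$ from the pattern of a marked clause satisfies that clause. So if $\alpha$ violates the $i$-th constraint, the $i$-th factor of (4) is $1-1=0$. These two observations give the following.

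**Lemma 1** *If the system has no solution, then $\Delta=0$. If it has exactly one solution, then for fixed $F$, $\Delta$ depends only on the sign bits of those marked clauses whose patterns agree with that solution.*

For a solvable system we must show that the terms of (4) do not always cancel. Call $(j_1,\dots,j_k)\in J_1\times\dots\times J_k$ a *witness* if $C_{j_1},\dots,C_{j_k}$ are marked, and some assignment to the variables other than $t$ leaves exactly these $k$ clauses without a true literal.

**Lemma 2** *If $\xi^0\le\xi^1$ bitwise, then $\Delta(\xi^0,\xi^1)\ge0$. If, moreover, the two vectors differ at all $k$ positions of some witness, then $\Delta(\xi^0,\xi^1)>0$.*

**Lemma 3** *Let the system be solvable and the parameters admissible. Fix sets $I_i\subseteq J_i$, each of size at least $m^{1/3}$. The probability that $I_1\times\dots\times I_k$ contains no witness is at most $4mq^n+1/m$.*

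Both lemmas are proved in Appendix A.

## 3. Average Running Time

A *counter* is an algorithm that always returns $\mu(F)$. As in the analysis of CDP, its average running time is its expected running time on $\mathcal F(m,n,p)$.

### 3.1 From the Average Case to the Worst Case

**Theorem 1** *Let $(m,n,p)$ be admissible for $(k,b)$, and let $T$ be a known bound on the average running time of a counter. Then solvability of every $(k,b)$-system can be decided in time $O(4^k(T+mn))$, with one-sided error at most $1/3$.*

**Proof.** Let the system be solvable. By Lemma 3, $F$ has a witness with probability at least $1/2$. Fix such an $F$, a witness, the vector $\xi^1$, and all bits of $\xi^0$ outside the witness. By (5) and Lemma 2, the alternating sum of $\Delta$ over the remaining $k$ bits is positive. So some setting of these bits gives $\Delta\ne0$, and TEST returns *true* with probability at least $2^{-k-1}$.

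Run TEST $2^{k+2}$ times and accept if some run returns *true*. All runs fail with probability at most $e^{-2}<1/6$. The counter spends expected time at most $4^{k+1}T$ in total. We stop and reject if it exceeds six times this amount, which happens with probability at most $1/6$. By Lemma 1, an unsolvable system is never accepted. ∎

### 3.2 The Dependence on $p$

For $n$ as in (2), CDP makes fewer than $2^{n+1}=m^{O(1/p)}$ calls, with an absolute constant in the exponent. Under H2, the power of $1/p$ cannot be lowered.

**Theorem 2** *Assume H2, and let $0<\epsilon<1$ and $c\ge1$. No counter, even one that is given $p$, has average running time*
$$2^{O(p^{-c})}\,(mn)^{O(p^{-1+\epsilon})}$$
*for all $p$, all $m\ge2$, and $n=\lceil2(\ln m)/p\rceil$.*

**Proof.** Suppose that such a counter exists. Convert a formula of length $L$ to an equisatisfiable 3-CNF formula with $M=O(L)$ clauses. Divide these clauses evenly into $k=2\lceil M^{1/(c+1)}\rceil$ batches and tabulate each batch. This gives a $(k,b)$-system with $b=3\lceil M/k\rceil$.

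Take $p=1/(200k)$, $m=p^{-60(b+1)}$, and $n$ as in (2). For large $M$ these parameters are admissible, and $\log(mn)=O(b\log k)$. By Theorem 1, satisfiability is decided in a time whose logarithm is

$$O\big(k^c+k^{1-\epsilon}b\log k\big)=O\big(M^{c/(c+1)}+M^{1-\epsilon/(c+1)}\log M\big).$$

This contradicts H2. ∎

## 4. Refining the Test

### 4.1 Algorithms That Are Usually Wrong

A large average running time might be caused by a small share of the formulas. For fixed $k$, the reduction can be made to work even with an algorithm that is wrong on most formulas and gives no warning when it is.

The first step is to show that $\Delta$ almost never vanishes for a solvable system.

**Lemma 4** *If the system is solvable and the parameters are admissible, then in TEST*
$$\Pr[\Delta=0]\le\big(4mq^n+m^{-1/8}\big)^{1/2^k}.$$

Wrong counts can also make the sum nonzero, so we no longer compare it with zero. Instead, we measure which sign bits it depends on. By Lemma 1, the true sum depends only on clauses whose patterns belong to the solution. This dependence remains visible in the erroneous sum, and it leaves a bounded number of candidates in each table.

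**Theorem 3** *For every even $k\ge2$ and every $\delta>0$ there is $\eta>0$ with the following property. Let $(m,n,p)$ be admissible for $(k,b)$, with $mq^n\le\eta$ and $m\ge1/\eta$. Suppose that an algorithm runs in time $T$ and returns $\mu(F)$ with probability at least $\delta$ on $\mathcal F(m,n,p)$. Then a solution of every solvable $(k,b)$-system can be found with probability at least $2/3$ in time $O_{k,\delta}(m(T+mn))$.*

Lemma 4 and Theorem 3 are proved in Appendix A.

**Corollary 1** *Assume H3. There is $c>0$ such that the following holds for every sufficiently small fixed $p$ and every $\delta>0$. Let $n=\lceil2(\ln m)/p\rceil$. If an algorithm runs in time $O(m^D)$ and returns $\mu(F)$ with probability at least $\delta$ for all large $m$, then*
$$D\ge\frac{c}{\sqrt p\,\log(1/p)}.$$

**Proof.** Put $r=\lfloor(200p)^{-1/2}\rfloor$. Write each vertex of a prospective $r$-clique in binary, and impose one adjacency constraint for each ordered pair of its vertices. This is a system with $k=r(r-1)$ and $b=2\lceil\log_2N\rceil$. Take $m=\lceil p^{-60(b+1)}\rceil=O(N^{120\log_2(1/p)})$. Theorem 3 decides $r$-Clique in time $O(m^{D+3})$. Hence $120(D+3)\log_2(1/p)>\beta r$. ∎

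### 4.2 Tables of Polynomial Size

The second condition of (1) limits the tables to $m^{O(1/\log(1/p))}$ rows. Since $p$ must decrease as $k$ grows, TEST is not a fixed-parameter reduction. The loss arises because prescribing one literal costs a factor $p$ in probability but conveys only one bit.

To avoid this loss, we encode a row by *which* variables a clause contains, and ignore their signs. One variable then conveys $\Omega(\log(1/p))$ bits. An alternating sum over sign changes checks that neighboring constraints have chosen the same variables. Other clauses of $F$ may disturb this check, and the proof chooses $n$ so that they are unlikely to do so.

**Theorem 4** *Suppose there is a constant $D$ such that, for every $p$, some counter has average running time $O_p((mn)^D)$. Then H1 is false. If a single counter, given $p$, has average running time $f(p)(mn)^D$ for a computable $f$, then every problem in W[1] has a randomized fixed-parameter algorithm.*

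See Appendix A for the proof.

## 5. Concluding Remarks

In the proofs of Theorem 2, Corollary 1 and Theorem 4, $mq^n$ tends to zero. So, with high probability, the all-zero assignment is a model and $2^n$ approximates $\mu(F)$ within a factor $1+o(1)$. The criticism of Franco and Paull applies in full to finding a model of these formulas and to approximate counting. Under our assumptions, Birnbaum and Lozinskii were right to exempt exact counting from it.

Theorems 2 and 4 concern the expected time of algorithms that never err. Only Theorem 3 and Corollary 1 tolerate wrong answers on most formulas.

For fixed $p$, with no restriction on the constant factor, a gap remains between the degree of Corollary 1 and that of CDP. If $(k,b)$-systems with fixed $k$ need randomized time $2^{bk^{1-o(1)}}$, then Theorem 3 raises the lower bound to $p^{-1+o(1)}$. We do not claim that $d$ is optimal up to a constant factor. Indeed, the systems from which we reduce can be solved in $2^{O(bk/\sqrt{\log k})}$ operations (Gaspers, 2026).

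## Appendix A. Proofs

### Proof of Lemma 2

Suppose first that $\xi_i^0$ and $\xi_i^1$ differ in exactly one position $j_i$, for each $i$. If some $C_{j_i}$ is unmarked, then $\Delta=0$. Otherwise, let $G_i'$ be the conjunction of the other marked clauses of group $i$. Let $L_i(\alpha)$ indicate that all literals of $C_{j_i}$, apart from that of $t$, are false. The $i$-th factor of (4) equals

$$G_i'(\alpha)\,L_i(\alpha)\,(2\alpha(t)-1).$$

Since $k$ is even, $\Delta=\sum_\alpha B(\alpha)\prod_iG_i'(\alpha)L_i(\alpha)\ge0$. If $(j_1,\dots,j_k)$ is a witness, its assignment contributes a positive term.

In general, pass from $\xi_i^0$ to $\xi_i^1$ by raising one bit at a time, and write the $i$-th factor of (4) as a telescoping sum. Expanding the product gives one sum of the kind just treated for each choice of a differing position in every group. ∎

### Proof of Lemma 3

Let $\rho_0$ be a solution of the system. We extend it to partial assignments $\rho_1,\dots,\rho_k$, none of which assigns $t$. At stage $i$, call a clause *suitable* if it contains

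1. exactly one literal of $t$;
2. for each variable of $S_i$, the literal that is false under $\rho_0$;
3. no literal that is true under $\rho_{i-1}$;
4. on the unassigned variables other than $t$, no complementary pair and at most $4pn$ literals.

Scan $I_i$ in order and select the first suitable clause. It is marked. Obtain $\rho_i$ by falsifying its literals on the unassigned variables other than $t$. By (3), at most $kb+4kpn\le5kpn$ variables are ever assigned.

The four requirements concern disjoint sets of literals, so they are independent. Their probabilities are at least $p$, $p^b$, $q^{5kpn}$ and $\frac12(1-p^2)^n$, respectively. For the last one, note that when complementary pairs are excluded, a variable occurs with probability $2p/(1+p)\le2p$, and apply Markov's inequality. By (1), a clause is suitable with probability at least

$$\tfrac12p^{b+1}e^{-12kp^2n}\ge\tfrac12m^{-13/60}.$$

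So some stage fails with probability at most $k\exp(-\frac12m^{7/60})\le1/m$.

Now condition on success, and on the selected positions and clauses. Extend $\rho_k$ by zeros to all variables except $t$. The selected clauses have no true literal. Every other clause is either unconditioned, or conditioned only on being unsuitable at its stage. That event has probability at least $1-2pq\ge1/2$. Hence such a clause has no true literal with probability at most $2q^{n-1}\le4q^n$. A union bound completes the proof. ∎

### Proof of Lemma 4

We use the standard box inequality (cf. Erdős, 1964), which follows from $k$ applications of Cauchy-Schwarz. If $\omega^0,\omega^1$ are independent points of a product of $k$ finite probability spaces, and $\phi\ge0$, then

$$\mathbb E\prod_{z\in\{0,1\}^k}\phi(\omega^z)\ge(\mathbb E\,\phi)^{2^k}.\tag{6}$$

We combine it with chains, in the spirit of Erdős (1945). The cube $\{0,1\}^g$ can be partitioned into $\binom g{\lfloor g/2\rfloor}\le2^g/\sqrt g$ chains (de Bruijn et al., 1951). For each group $i$, independently choose a chain with probability proportional to its size, and then two independent uniform points $\omega_i^0,\omega_i^1$ on it. Each point is uniform on the cube.

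Let $\zeta=\Pr[\Delta(\xi^0,\xi^1)=0]$. Given $F$, $\xi^1$ and the chains, apply (6) to the indicator of $\Delta(\omega,\xi^1)=0$. Then average, using Jensen's inequality. With probability at least $\zeta^{2^k}$, all the numbers $\Delta(\omega^z,\xi^1)$ vanish. By (5),

$$\zeta^{2^k}\le\Pr[\Delta(\omega^0,\omega^1)=0].$$

At most $3m^{1/3}$ points of a chain lie within distance $m^{1/3}$ of a given point on it. So the probability that some pair $\omega_i^0,\omega_i^1$ differs in fewer than $m^{1/3}$ positions is at most $3km^{1/3}/\sqrt g$. By (3), this is at most $5m^{-17/120}$.

Otherwise, apply Lemma 3 to the sets of differing positions, which are independent of $F$. The points $\omega_i^0,\omega_i^1$ are comparable, and exchanging them only changes the sign of $\Delta$. By Lemma 2, a witness therefore forces $\Delta(\omega^0,\omega^1)\ne0$. Thus

$$\zeta^{2^k}\le5m^{-17/120}+4mq^n+1/m\le4mq^n+m^{-1/8}.\qquad∎$$

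### Proof of Theorem 3

Put $\gamma=\delta^{2^k}$. Choose $\eta$ so that Lemma 4 gives $\zeta=\Pr[\Delta=0]\le\gamma^2/4$. Assume first that the system has a unique solution $\sigma$.

Let $\tilde\Delta$ be the alternating sum of the algorithm's answers in TEST, using fresh coins for every call. Given $F$, apply (6) to the probability that the answer on $F[\xi]$ is right. Averaging over $F$ gives $\Pr[\tilde\Delta=\Delta]\ge\gamma$.

Fix a group $i$. For $a\in R_i$, let $X_a$ consist of the bits of $\xi_i^0$ at the marked clauses with pattern $a$. Let $Z$ consist of $F$, $\xi^1$, and all the remaining bits of $\xi^0$. Given $Z$, the $X_a$ are independent.

Let $V$ and $V^*$ be the unit vectors, with coordinates indexed by integers, that have a one in position $\tilde\Delta$ and $\Delta$, respectively. Define

$$P=\mathbb E[V\mid Z],\qquad P_a=\mathbb E[V\mid Z,X_a],\qquad w_a=\mathbb E\|P_a-P\|^2 .$$

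These are the first-order weights in the decomposition of Efron and Stein (1981). We need three facts about them.

*The weights sum to at most 1.* The random vectors $P_a-P$ are pairwise orthogonal in $L^2$, and $\mathbb E\langle V,P_a-P\rangle=w_a$. Bessel's inequality gives $\sum_aw_a\le1$.

*The weights can be estimated.* We have $w_a=\mathbb E\|P_a\|^2-\mathbb E\|P\|^2$. The first term is the probability that two runs sharing $Z$ and $X_a$, and otherwise independent, give the same $\tilde\Delta$. The second is the same probability for runs sharing only $Z$.

*The pattern $a=\sigma|_{S_i}$ has weight at least $\gamma^2/4$.* By Lemma 1, $V^*$ is a function of $(Z,X_a)$. Hence $\mathbb E\langle P_a,V^*\rangle=\mathbb E\langle V,V^*\rangle\ge\gamma$. Also,

$$\mathbb E\langle P,V^*\rangle=\mathbb E\big\langle P,\mathbb E[V^*\mid Z]\big\rangle\le\big(\mathbb E\|\mathbb E[V^*\mid Z]\|^2\big)^{1/2}.$$

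The last expectation is the probability that $\Delta$ keeps its value when $\xi_i^0$ is redrawn. By (4), the difference of the two values is another copy of $\Delta$, with the redrawn vector in the role of $\xi_i^1$. So this probability is $\zeta$. Therefore

$$\sqrt{w_a}\ge\mathbb E\langle P_a-P,V^*\rangle\ge\gamma-\sqrt\zeta\ge\gamma/2 .$$

Now estimate all the weights, for all groups, within $\gamma^2/16$. By Hoeffding's inequality, $O_{k,\delta}(b2^b)$ runs achieve this with probability at least $1/2$. Keep the patterns whose estimates are at least $3\gamma^2/16$. If the estimates are accurate, at most $8/\gamma^2$ patterns remain in each table, and the pattern of $\sigma$ is among them. Give up if more remain. Otherwise, check all combinations against the system.

For a general solvable system we use isolation (Valiant & Vazirani, 1986), in the subsampling form used by Dalirrooyfard et al. (2025). For $i=1,\dots,k$, choose $e_i\in\{1,\dots,b+1\}$ uniformly and keep each row of $R_i$ with probability $2^{-e_i}$. Suppose that the solutions surviving the earlier steps use $\nu\ge1$ different rows of $R_i$. One value of $e_i$ satisfies $2\nu\le2^{e_i}<4\nu$. For this value, exactly one of these rows is kept with probability at least $1/8$.

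So a unique solution survives with probability at least $(8(b+1))^{-k}$, and $O_k((b+1)^k)$ repetitions suffice. The total number of calls is $O_{k,\delta}(4^b)$, and $4^b\le m$ by (1). ∎

### Proof of Theorem 4

Fix $r\ge2$ and a graph on $N$ vertices with at least one edge. We assume that $N$ is large in terms of $r$. Constant factors below may depend on $r$.

**Step 1: a labeling problem.** We stack copies of the grid tiling construction of Marx (2007). Consider the $r\times r\times2r^2$ grid. It has $\kappa=2r^4$ nodes, degree at most 6, and at most $3\kappa$ edges.

A *label* of the node $(i,j,l)$ is an ordered pair of vertices of the graph, which are equal if $i=j$ and adjacent otherwise. Each grid edge demands an equality between the labels of its ends:

- an edge that changes $j$ compares the first components;
- an edge that changes $i$ compares the second components;
- a *vertical* edge, which changes $l$, compares the whole labels.

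An $r$-clique gives a labeling that satisfies all edges. Conversely, a labeling that satisfies all edges within one layer gives an $r$-clique. So if there is no $r$-clique, every labeling violates some number $\ell\ge2r^2\ge8$ of edges.

A labeling is determined by its set of violated edges, its first layer, and its labels at the upper ends of violated vertical edges. Hence, for $\ell\ge2r^2$, at most $2^{3\kappa}N^{2(r^2+\ell)}\le2^{3\kappa}N^{3\ell}$ labelings violate exactly $\ell$ edges.

**Step 2: the test.** Put

$$Q=2^{6\kappa},\qquad p=Q^{-6},\qquad k=36\kappa/p .$$

Let $s$ be the least even integer for which $\Lambda=Q^s\ge N^8$, so that $\Lambda=O(N^8)$. Put $g=\Lambda^{120}$ and $m=kg$.

A greedy choice gives at least $Q^{s/2}2^{-s}\ge N^2$ words in $\{1,\dots,Q\}^s$ at pairwise distance at least $s/2$. For each grid edge, encode the objects it compares by distinct such words.

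The formula has a set $W$ of *inner* variables and $n'$ *outer* variables, where $n'$ is fixed in Step 3. The set $W$ consists of a variable $t$ and, for each grid edge $e$ and each $\tau\le s$, a *block* $(e,\tau)$ of $Q$ variables. Thus $|W|\le4\kappa sQ$.

A label $a$ of a node $v$ determines a set $U(v,a)\subseteq W$. For each edge $e$ at $v$, take the word encoding the part of $a$ that $e$ compares. From each block $(e,\tau)$, include the variable named by the $\tau$-th letter of this word. Every node has a vertical edge, so $U(v,a)$ determines $a$.

A clause has *support* $U\subseteq W$ if it contains exactly one literal of each variable of $U$, and no other inner literal. Divide the clauses into $k$ groups of size $g$. Assign $\kappa$ of the groups to the nodes, and call the others *filler* groups. In the group of $v$, mark the clauses whose support is $U(v,a)$ for some label $a$. In a filler group, mark the clauses with support $\{t\}$.

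All marked clauses of group $i$ have supports of the same size $s_i\le6s$. Let $z_i\in\{0,1\}^{s_i}$ be indexed by the blocks at the node, or by $t$ for a filler group. Obtain $F^z$ by negating, in every marked clause of every group $i$, the literals indicated by the ones of $z_i$. For fixed $z$, this map preserves $\mathcal F(m,|W|+n',p)$. The test draws $F$ and accepts if

$$\Delta=\sum_z(-1)^{|z|}\mu(F^z)\ne0 .$$

The number of terms is $2^{\sum_i s_i}\le2^{6\kappa s+k}=2^k\Lambda$.

**Step 3: the number of outer variables.** A clause is *live* at an outer assignment $y$ if $y$ makes none of its literals true. A prescribed support of size $s_i$ has probability $\theta_i=(2p/q)^{s_i}q^{2|W|}$. Put

$$\lambda=gq^{n'},\qquad\lambda_i=\lambda\theta_i,\qquad\Gamma=2^{n'}\prod_{i=1}^k\lambda_i .$$

A *configuration* for a labeling consists of an outer assignment $y$ and one marked clause from each group, live at $y$, where the clauses of the node groups carry the given labels. For every labeling, the expected number of configurations is $\Gamma$.

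Raising $n'$ by one multiplies $\Gamma$ by the constant $2q^k<1$. Let $n'$ be the largest integer with $\Gamma\ge\Lambda$. Then $\Gamma=\Theta(\Lambda)$. We claim that, with $n_0=\ln g/\ln(1/q)$,

$$n_0\le n'\le2n_0,\qquad\lambda_i\ge\Lambda^{-38},\qquad mq^{n'}\le2^{-s}.\tag{7}$$

First, $\theta_i\ge p^{6s}e^{-4p|W|}\ge\Lambda^{-37}$. Treating the filler groups separately,

$$\sum_i\ln(1/\theta_i)\le37\kappa\ln\Lambda+k\ln(1/p)+4pk|W|\le Q^2\ln\Lambda .$$

Also $60(\ln\Lambda)/p\le n_0\le120(\ln\Lambda)/p$. At the real value $n'=n_0$ we would have $\lambda=1$ and $\Gamma\ge\Lambda^2$. At $n'=2n_0$ we would have $\lambda=1/g$ and $\ln\Gamma\le(2/p-k)\ln g<0$. This proves the bounds on $n'$.

Consequently

$$k\ln(1/\lambda)=n'\ln2-\ln\Gamma-\sum_i\ln(1/\theta_i)$$

lies between $n'/2$ and $n'$. Since $(\ln\Lambda)/(pk)=(s\ln2)/6$, we get $2^{-40s}\le\lambda\le2^{-5s}$. Thus $\lambda\ge\Lambda^{-1}$ and $mq^{n'}=k\lambda\le2^{-s}$, which proves (7).

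**Step 4: without a clique, the test rarely accepts.** Write $\Delta=\sum_y\Delta_y$, where $\Delta_y$ counts only the models extending $y$. It depends only on the clauses live at $y$. If some group $i$ has no live marked clause, the counts do not depend on $z_i$, and $\Delta_y=0$.

Otherwise, choose a live marked clause in each group. These form a configuration for a labeling that violates $\ell\ge8$ edges. In at least $h=\ell s/2$ blocks, the clauses chosen at the two ends of the edge use different variables. Fix $h$ such blocks as a function of the labeling.

Suppose that no unchosen live clause meets one of these blocks, $(e,\tau)$, and let $v$ be an end of $e$. Every marked clause of the group of $v$ meets this block, so the chosen one is the only live one. Its variable in the block occurs in no other live clause. Changing the bit $(e,\tau)$ of $z_v$ therefore merely negates this variable, and preserves the number of models extending $y$. Again $\Delta_y=0$.

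Hence $\Delta\ne0$ requires a configuration together with $j\ge1$ further clauses, live at the same $y$, which between them meet all $h$ blocks. By (7), for a fixed labeling this has probability at most

$$\Gamma\sum_{j\ge1}\frac{2^{-sj}}{j!}(2Qpj)^h\le2\Gamma\,(2Qp\ell)^h\le2\Gamma\Lambda^{-2\ell}.$$

The first inequality uses $j\le\ell\,2^{j/\ell}$, which gives $j^h\le\ell^h2^{sj/2}$. The second uses $2Qp\ell\le6\kappa Q^{-5}\le Q^{-4}$. By Step 1, at most $2^{3\kappa}\Lambda^\ell$ labelings violate exactly $\ell$ edges. Summing over $\ell\ge8$ gives $\Pr[\Delta\ne0]=O(\Lambda^{-7})$.

**Step 5: with a clique, the test often accepts.** Fix a labeling that satisfies all edges, and let $U_i$ be the support it prescribes for group $i$. Each inner variable lies in an even number of the sets $U_i$. For $t$ this holds because $k-\kappa$ is even.

Let $X$ be the number of configurations for this labeling. A clause is live at both $y$ and $y'$ with probability $q^{n'+|y\oplus y'|}$. Therefore

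$$\mathbb EX^2\le\sum_{y,y'}\prod_i\big(\lambda_i^2+\lambda_iq^{|y\oplus y'|}\big)=\Gamma^2\sum_{I\subseteq\{1,\dots,k\}}\exp\big(c(I)-n'\psi(|I|)\big),$$

where $c(I)=\sum_{i\in I}\ln(1/\lambda_i)$ and $\psi(j)=\ln\frac2{1+q^j}$. We check that $c(I)\le n'\psi(j)$ whenever $|I|=j$.

- If $j\le\kappa$, then $\psi(j)\ge(1-q^j)/2\ge\frac j3\ln(1/q)$. By (7), $n'\psi(j)\ge40j\ln\Lambda\ge c(I)$.
- If $j=k$, then $c(I)-n'\psi(k)=n'\ln(1+q^k)-\ln\Gamma$. This is at most zero, since $n'q^k\le240(2/e)^{36\kappa}\ln\Lambda\le\ln\Lambda$.
- If $\kappa\le j\le k$, then $c(I)$ is largest when $I$ contains all node groups, and this largest value is an affine function of $j$. As $\psi$ is concave, the inequalities at $j=\kappa$ and $j=k$ imply the rest.

So $\mathbb EX^2\le2^k\Gamma^2$. Let $X'\le X$ count the configurations in which no other clause is live at $y$. By (7), $\mathbb EX'\ge\Gamma/2$. Cauchy-Schwarz gives $\Pr[X'>0]\ge2^{-k-2}$.

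Condition on all of $F$ except the signs of the inner literals in marked clauses. This determines $X'$. If $X'>0$, choose a configuration that it counts, and condition further on the signs in all other clauses. Let $\pi_i\in\{0,1\}^{U_i}$ be the assignment falsifying the inner literals of the chosen clause of group $i$. The $\pi_i$ are still independent and uniform.

Let $L_i(\alpha)$ indicate that this clause is live at the outer part of $\alpha$. In $F^z$ the clause is false exactly when $L_i(\alpha)=1$ and $\alpha$ equals $\pi_i\oplus z_i$ on $U_i$. Multiplying its truth value by $(-1)^{|\pi_i|}$ and summing over $\pi_i$ gives

$$-L_i(\alpha)\,(-1)^{|z_i|}\prod_{x\in U_i}(-1)^{\alpha(x)}.$$

Now $k$ is even, and every variable lies in an even number of the $U_i$. Writing $B^z$ for the conjunction of the unchosen clauses of $F^z$, we obtain

$$\sum_\pi(-1)^{|\pi|}\Delta=\sum_z\sum_\alpha B^z(\alpha)\prod_iL_i(\alpha).$$

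All terms on the right are nonnegative, and those with $\alpha$ extending $y$ equal 1. So some value of $\pi$ gives $\Delta\ne0$. There are at most $2^k\Lambda$ values of $\pi$, whence $\Pr[\Delta\ne0]\ge4^{-k-1}/\Lambda$.

**Step 6: the algorithm.** Repeat the test $3\cdot4^{k+1}\Lambda$ times, and accept if some run accepts. A graph with an $r$-clique is accepted with probability at least $9/10$, and a graph without one with probability $O(\Lambda^{-6})$.

There are $O(\Lambda^2)$ calls to the counter. Each is on a correctly distributed formula with $m=O(\Lambda^{120})$ and $n=O(\log\Lambda)$. Stop and reject if their total time exceeds ten times its expected bound. This decides $r$-Clique with bounded error in time $O_r(N^{D'})$, where $D'$ depends only on $D$.

In the case of a single counter, all the constants are computable from $r$ and $f$, and small graphs are handled by exhaustive search. Since Clique is W[1]-complete (Downey & Fellows, 1995), the second assertion follows. ∎
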